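\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oX}{\overline{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eeq}{e^{\mathrm{eq}}}
\newcommand{\ept}{e^{\mathrm{pt}}}
\newcommand{\elin}{e^{\mathrm{lin}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Strong Approximation of\\ Free Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
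\maketitle

\begin{abstract}
This paper asks when the strong order $\frac12$ of the free Euler--Maruyama method can be improved without using more than point values of the free Brownian motion. We consider self-adjoint equations $dX_t=a(X_t)dt+\sum_{i=1}^d b^i(X_t)dW_tc^i(X_t)$ with smooth coefficients. If the diffusion term is real analytic and nondegenerate, an improvement is possible exactly when a substitution $X_t=G(Z_t)$ with a \emph{rational} function $G$ makes the noise additive. The optimal order is then one, unless $X_T$ is an explicit function of $X_0$ and $W_T$. If there is no such $G$, order $\frac12$ is optimal in every $L_p$-norm, even among methods that use arbitrary Wiener integrals. Without analyticity or nondegeneracy, we determine the limit of $\sqrt n$ times the minimal $L_2$-error from $n$ observations. For Wiener integrals it is $2/\pi$ times the limit for point values. Examples show that the optimal order is $\frac12$ for free geometric Brownian motion and one for the free CIR process.
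\end{abstract}

\noindent{\small\textbf{AMS Codes} 46L54, 60H10, 60H35, 65C30, 65Y20}

\section{Introduction}

Diffusions of large symmetric random matrices are described, in the limit of infinite dimension, by free stochastic differential equations (fSDEs)
\begin{equation}\label{fsde}
dX_t=a(X_t)\,dt+\sum_{i=1}^d b^i(X_t)\,dW_t\,c^i(X_t).
\end{equation}
Here $X_t$ is a self-adjoint operator, $W$ is a free Brownian motion, and the coefficients are real functions. The underlying calculus is that of Biane and Speicher \cite{BS}. For existence of solutions we refer to \cite{Kargin,JKN}, and for convergence of the matrix models to \cite{WY}.

Schl\"uchtermann and Wibmer \cite{SW} introduced the free Euler--Maruyama method (fEMM) and proved that it has strong order $\frac12$. Their experiments show this order for free geometric Brownian motion and for the free CIR process of \cite{GPS}. Theta methods of order $\frac12$ are studied in \cite{NWYZ}. Milstein-type methods of order one are developed in \cite{SW2}. There the iterated integrals are resolved for a single diffusion term with affine coefficients, and a variant on matrix level is proposed for a single nonlinear term. In general the integrals are approximated on a subgrid of mesh $\Delta t^2$. For the free CIR process, \cite{NPWYZ} discretizes the square root of the solution, which has additive noise.

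These works give upper bounds for particular methods. We know of no lower bound that holds for all methods. The classical theory suggests two different answers. Equation \eqref{fsde} has one unknown and one noise, and for such equations the Milstein method reaches order one from the increments alone. But \eqref{fsde} is also a limit of large systems, and for systems with non-commuting noise Clark and Cameron \cite{CC} showed that order $\frac12$ cannot in general be exceeded.

The purpose of this paper is to decide which answer applies to which fSDE. We admit as an approximation of $X_T$ any element of the von Neumann algebra generated by $X_0$ and $n$ observations of $W$. Let
\[
\sigma(x,y)=\sum_{i=1}^d b^i(x)c^i(y),
\]
and suppose that $\sigma$ is symmetric and that the coefficients are smooth on an open interval containing the spectra of the solution. We define a function $\kappa\ge0$ from the equation and prove that $\sqrt n$ times the minimal $L_2$-error tends to
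\[
\Big(T\int_0^T\kappa^2dt\Big)^{1/2},\qquad \int_0^T\kappa\,dt,\qquad \frac2\pi\int_0^T\kappa\,dt
\]
for equidistant point values, arbitrary point values and arbitrary Wiener integrals, respectively (Theorem~\ref{thm:half}).

If in addition $b^i,c^i$ are real analytic and $\sigma(x,x)>0$, then $\kappa$ vanishes identically exactly when
\begin{equation}\label{rational}
\sigma(G(u),G(v))=\frac{G(u)-G(v)}{u-v}
\end{equation}
for a rational function $G$, necessarily of degree at most $d$. For point values there are then three possibilities: the optimal order is $\frac12$, or it is one, or a single value of $W$ determines $X_T$ (Theorem~\ref{thm:class}). The two multiplicative examples of \cite{SW} fall into different classes. For geometric Brownian motion fEMM has the optimal order, and an error $O(\Delta t)$ requires at least $c\,\Delta t^{-2}$ Wiener integrals. For the CIR process $G$ is quadratic, and fEMM does not have the optimal order. Once the coefficients are cut off outside the spectra, the minimal $L_2$-errors are also the large $N$ limits of those for $N\times N$ matrices (Theorem~\ref{thm:matrix}).

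Several ideas come from the classical theory. Conditional expectations and Lie brackets were used for lower bounds in \cite{CC}. Sharp constants and optimal nodes for scalar equations are found in \cite{MG}. The Milstein method without L\'evy areas is well known, see \cite{CC,GS}. For the L\'evy area itself, the Fourier expansion is treated in \cite{KPW}, its error constant in \cite{FH}, and lower bounds for linear information in \cite{Dickinson}. Free L\'evy areas were studied in \cite{CD,DS}. The substitution \eqref{rational} is a non-commutative Lamperti transform, and its rationality rests on the relation between rational functions and L\"owner matrices of finite rank \cite{Loewner,AA}.

Sections~\ref{sec:calc} and~\ref{sec:fsde} fix the calculus and define the minimal errors. Section~\ref{sec:rat} characterizes the diffusion terms of the form \eqref{rational}. In Section~\ref{sec:method} we define a numerical method and expand its error. The main results are proved in Section~\ref{sec:main} and applied to examples in Section~\ref{sec:ex}.

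\section{Free Stochastic Calculus}\label{sec:calc}

\subsection{Free Brownian Motion and Stochastic Integration}

Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\varphi$ and a filtration $(\cA_t)$. We write $\|\cdot\|_p$ for the norm of $L_p(\varphi)$, $\|\cdot\|=\|\cdot\|_\infty$ for the operator norm, and $\mu_A$ for the distribution of $A\in\cA^{sa}$. Let $W$ be a free Brownian motion. Thus $W_0=0$, $W_t\in\cA_t^{sa}$, and $W_t-W_s$ is centered semicircular of variance $t-s$ and free from $\cA_s$. The Wiener integrals $W(f)=\int_0^Tf\,dW$, for real $f\in L_2([0,T])$, form a semicircular family with covariance $\langle f,g\rangle$. Orthogonal subspaces give free families, and the whole family is free from $\cA_0$.

A \emph{tensor} over a von Neumann subalgebra $\cC$ is an element $w$ of a projective tensor power of $\cC$. Its projective norm is $\|w\|$. Its norm in the corresponding Hilbert tensor power of $L_2(\varphi)$ is denoted by $|w|$, so that $|w|\le\|w\|$. Tensors act by
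\[
(A_0\otimes\dots\otimes A_m)[H_1,\dots,H_m]=A_0H_1A_1\cdots H_mA_m.
\]
Two-fold tensors $q$ are multiplied like the maps $H\mapsto q[H]$, that is, in the Banach algebra $\cC\hat\otimes\cC^{op}$. They act on longer tensors by multiplying the two outer factors. For a piecewise continuous family of two-fold tensors $q_u$ over $\cA_u$, the Burkholder--Gundy inequality and the It\^o isometry of \cite[Section 3]{BS} give
\begin{equation}\label{BG}
\Big\|\int q_u[dW_u]\Big\|^2\le 8\int\|q_u\|^2du,\qquad
\Big\|\int q_u[dW_u]\Big\|_2^2=\int|q_u|^2du.
\end{equation}

\subsection{Chaos Decomposition and Double Integrals}

We use the Fock space description of a semicircular family over a subalgebra. It is the construction of \cite{Sh} in the case of a scalar covariance.

\begin{lemma}\label{lem:chaos}
Let $(W(f))_{f\in\cH}$ be a semicircular family over a real Hilbert space $\cH$, free from $\cC$. The $L_2$-space of the algebra they generate is
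\[
\bigoplus_{m\ge0}\cH_{\mathbb C}^{\otimes m}\otimes L_2(\cC)^{\otimes(m+1)}.
\]
The summand of degree $m=0$ is $L_2(\cC)$, and for $A,B,C\in\cC$,
\begin{align*}
AW(f)B&\ \longleftrightarrow\ f\otimes(A\otimes B),\\
A\big(W(f)BW(g)-\varphi(B)\langle f,g\rangle\big)C&\ \longleftrightarrow\ (f\otimes g)\otimes(A\otimes B\otimes C).
\end{align*}
If $P$ is an orthogonal projection in $\cH$, the conditional expectation onto the algebra generated by $\cC$ and $W(P\cH)$ acts in degree $m$ as $P^{\otimes m}\otimes1$.
\end{lemma}

For $f,g\in L_2([s,t])$, $A,C\in\cA$ and $B\in\cA_s$ we put
\[
(A\otimes B\otimes C)\{f\otimes g\}=A\big(W(f)BW(g)-\varphi(B)\langle f,g\rangle\big)C.
\]
Apply Lemma~\ref{lem:chaos} with $\cC=\cA_s$ to the middle factor. It shows that $w\{g\}$ extends by continuity to all $g\in L_2([s,t]^2)$ and $w\in\cA\hat\otimes\cA_s\hat\otimes\cA$, with $\|w\{g\}\|_2\le\|w\|\,\|g\|_{L_2}$. If $w$ is a tensor over $\cA_s$, then approximating triangles by rectangles gives
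\begin{equation}\label{iterated}
w\{\one_{u<v}\}=\int_s^t w[W_v-W_s,dW_v],\qquad
w\{\one_{u>v}\}=\int_s^t w[dW_u,W_u-W_s].
\end{equation}

\subsection{Operator Integrals}

A \emph{symbol} is a function $k(x)=\int e^{i\langle r,x\rangle}\nu(dr)$ on $\R^{m+1}$, where the complex measure $\nu$ has finite absolute moments of all orders. Smooth compactly supported functions are symbols. So are products of symbols, and their divided differences in any variable. We write $f^{[1]},f^{[2]}$ for the first two divided differences of a function $f$ of one variable. As in \cite{ACDS}, for $A\in\cA^{sa}$ we set
\[
k(A)=\int e^{ir_0A}\otimes\dots\otimes e^{ir_mA}\,\nu(dr).
\]
This is a tensor over any von Neumann subalgebra containing $A$, and $|k(A)|$ is the norm of $k$ in $L_2(\mu_A^{\otimes(m+1)})$. By Duhamel's formula the map $A\mapsto k(A)$ is smooth in the projective norm, and it is bounded together with each of its derivatives. In one variable, $Df(A)H=f^{[1]}(A)[H]$ and $D^2f(A)(H,H)=2f^{[2]}(A)[H,H]$. Derivatives are extended complex linearly to all $H\in\cA$.

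\section{Free Stochastic Differential Equations and Minimal Errors}\label{sec:fsde}

The following assumption is in force for the rest of the paper.

\medskip\noindent\textbf{(H)} The functions $a,b^i,c^i$ are real and smooth on an open interval $I$, and $\sigma(x,y)=\sigma(y,x)$. The process $(X_t)_{0\le t\le T}$, $T>0$, is an adapted, norm continuous, self-adjoint solution of \eqref{fsde} whose spectra $\Sigma_t$ lie in $I$.
\medskip

Write $\mu_t=\mu_{X_t}$. The union of the $\Sigma_t$ is compact. When we apply the coefficients to operators, we first multiply them by one function in $C_c^\infty(I)$ that equals one near this union. This makes them symbols and leaves $X$ unchanged. The diffusion term of \eqref{fsde} is $\sigma(X_t)[dW_t]$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on the equation, the cutoff and $T$.

\begin{definition}
For a finite-dimensional space $V$ of real functions in $L_2([0,T])$, let $\cB_V$ be the von Neumann algebra generated by $X_0$ and $W(f)$, $f\in V$. For $1\le p\le\infty$ put
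\[
e_p(V)=\inf_{A\in\cB_V}\|X_T-A\|_p.
\]
Let $\elin_p(n)$ be the infimum of $e_p(V)$ over all $V$ of dimension at most $n$. Let $\ept_p(n)$ be the infimum over the spaces spanned by $n$ functions $\one_{[0,t_j]}$, and let $\eeq_p(n)$ be the value for $t_j=jT/n$.
\end{definition}

Clearly $\elin_p(n)\le\ept_p(n)\le\eeq_p(n)$. For $p=2$ the best approximation is the conditional expectation $E_VX_T$ onto $\cB_V$. The algebra $\cB_V$ contains everything that can be formed from the observations by sums, products, functional calculus, traces, operator integrals and bounded $L_2$-limits.

Define the kernels
\[
M(x,y,z)=\sigma(x,y)\frac{\sigma(x,z)-\sigma(y,z)}{x-y},\qquad \check M(x,y,z)=M(z,y,x),
\]
\[
S=\tfrac12(M+\check M),\qquad K=\tfrac12(M-\check M).
\]
Differentiating $\sigma(A)=\sum_ib^i(A)\otimes c^i(A)$ and using the symmetry of $\sigma$ gives
\begin{equation}\label{M}
\big(D\sigma(A)(\sigma(A)[H])\big)[H']=M(A)[H,H']+\check M(A)[H',H].
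\end{equation}
Thus $K$ describes the Lie brackets of the vector fields $A\mapsto\sigma(A)[H]$.

For $\xi\in\cA_t$ let $H_u=J_{t,u}\xi$, $u\ge t$, solve the linearized equation
\begin{equation}\label{lin}
dH_u=a^{[1]}(X_u)[H_u]\,du+(D\sigma(X_u)H_u)[dW_u],\qquad H_t=\xi.
\end{equation}
Picard iteration with \eqref{BG} gives a unique solution. By \eqref{BG} and Gronwall's inequality,
\begin{equation}\label{holder}
\begin{gathered}
\|X_u-X_r\|\le C|u-r|^{1/2},\\
\|H_u\|\le C\|\xi\|,\qquad \|H_u-H_r\|\le C|u-r|^{1/2}\|\xi\|.
\end{gathered}
\end{equation}
Passing to a free product, we may assume that $\cA_0$ contains standard semicircular elements $\zeta_1,\zeta_2$ such that $\zeta_1,\zeta_2,X_0$ are free.

\begin{definition}
The \emph{error density} of \eqref{fsde} is
\[
\kappa(t)=\big\|J_{t,T}\big(K(X_t)[\zeta_1,\zeta_2]\big)\big\|_2,\qquad 0\le t\le T.
\]
\end{definition}

\begin{lemma}\label{lem:kappa}
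The function $\kappa$ is continuous, and
\[
e^{-C(T-t)}\|K\|_{L_2(\mu_t^{\otimes3})}\le\kappa(t)\le e^{C(T-t)}\|K\|_{L_2(\mu_t^{\otimes3})}.
\]
In particular, $\kappa(t)=0$ if and only if $K$ vanishes on $\Sigma_t^3$.
\end{lemma}

\begin{proof}
Continuity follows from \eqref{holder} and $J_{s,T}=J_{t,T}J_{s,t}$. By Picard iteration $X_t$ lies in the algebra generated by $X_0$ and $W$, so it is free from $\zeta_1,\zeta_2$. Lemma~\ref{lem:chaos} gives $\|K(X_t)[\zeta_1,\zeta_2]\|_2=|K(X_t)|$. By the It\^o isometry, a solution of \eqref{lin} satisfies
\begin{equation}\label{energy}
\frac{d}{du}\|H_u\|_2^2=2\operatorname{Re}\varphi\big(H_u^*\,a^{[1]}(X_u)[H_u]\big)+|D\sigma(X_u)H_u|^2.
\end{equation}
The right side is at most $C\|H_u\|_2^2$ in modulus, which gives both bounds. The last statement holds because $K$ is continuous and $\mu_t$ has support $\Sigma_t$.
\end{proof}

\section{Rational Diffusion Terms}\label{sec:rat}

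In this section $\sigma$ and $K$ are the original functions on $I^2$ and $I^3$, without cutoff. We assume $\sigma(x,x)>0$ on $I$. Let $F$ be a primitive of $1/\sigma(x,x)$, and let $G:F(I)\to I$ be its inverse.

\begin{definition}
The kernel $\sigma$ is of \emph{rational type} if $G$ is the restriction of a rational function and \eqref{rational} holds for all $u\ne v$ in $F(I)$.
\end{definition}

Letting $v\to u$ in \eqref{rational} gives $G'=\sigma(G,G)$. Up to a translation of $u$, our $G$ is therefore the only candidate for \eqref{rational}.

\begin{theorem}\label{thm:rat}
We have $K=0$ on $I^3$ if and only if $\sigma$ is of rational type, and then $\deg G\le d$. Conversely, let $G$ be a real rational function of degree $d$ that has no pole and satisfies $G'>0$ on an open interval. Then \eqref{rational} defines a kernel of rational type with $d$ terms on the image of that interval.
\end{theorem}

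\begin{proof}
Suppose $K=0$ and fix $z\in I$. For $x\ne z$, the equation $K(x,x,z)=0$ reads
\[
\sigma(x,x)\,\partial_x\sigma(x,z)=\sigma(x,z)\frac{\sigma(x,x)-\sigma(x,z)}{x-z}.
\]
For $q(x)=\sigma(x,z)/(x-z)$ this is the Riccati equation $q'=-F'q^2$. Since $q\ne0$ near $z$, uniqueness shows that $q$ has no zero on either side of $z$. Hence $(1/q)'=F'$. As $1/q\to0$ for $x\to z$, we obtain
\begin{equation}\label{cocycle}
\frac{x-z}{\sigma(x,z)}=F(x)-F(z),
\end{equation}
which is \eqref{rational}.

Choose distinct $v_0,\dots,v_d\in F(I)$. The $d+1$ functions $u\mapsto\sigma(G(u),G(v_j))$ lie in the span of the $d$ functions $b^i\circ G$. There are thus real $\gamma_j$, not all zero, with
\[
G(u)\sum_{j=0}^d\frac{\gamma_j}{u-v_j}=\sum_{j=0}^d\frac{\gamma_jG(v_j)}{u-v_j}.
\]
Multiplying by $\prod_j(u-v_j)$ shows that $G$ is rational of degree at most $d$.

Next suppose that \eqref{cocycle} holds. Then $\sigma>0$ on $I^2$. For distinct $x,y,z$ the definition of $K$ can be written as
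\[
2K=\frac{\sigma(x,y)\sigma(y,z)\sigma(z,x)}{(x-y)(y-z)}
\Big(\frac{x-y}{\sigma(x,y)}+\frac{y-z}{\sigma(y,z)}+\frac{z-x}{\sigma(z,x)}\Big).
\]
The sum in parentheses is zero, so $K=0$.

Finally, if $G=P/Q$ has degree $d$, then $Q(u)Q(v)G^{[1]}(u,v)$ is a polynomial of degree less than $d$ in each variable. It is therefore a sum of $d$ products.
\end{proof}

\begin{remark}\label{rem:two}
For the two usual forms of the diffusion term, the definition of $K$ gives
\begin{align*}
b(X)\,dW\,b(X):&\qquad 2K=(x-z)\,b(x)b(y)b(z)\,b^{[2]}(x,y,z),\\
b(X)\,dW+dW\,b(X):&\qquad 2K=(x-z)\,(b^2)^{[2]}(x,y,z).
\end{align*}
For $b>0$, the first is of rational type exactly when $b$ is affine, and the second exactly when $b^2$ is affine.
\end{remark}

Let $\sigma$ be of rational type, so that $F^{[1]}\sigma=1$. The free It\^o formula \cite[Proposition 4.3.4]{BS} reads
\[
dF(X_t)=F^{[1]}(X_t)[dX_t]+\int F^{[2]}(X_t,y,X_t)\,\sigma(X_t,y)^2\mu_t(dy)\,dt.
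\]
Hence $Z_t=F(X_t)$ has additive noise:
\begin{equation}\label{lamperti}
\begin{gathered}
dZ_t=\beta_t(Z_t)\,dt+dW_t,\\
\beta_t(F(x))=F'(x)a(x)+\int F^{[2]}(x,y,x)\sigma(x,y)^2\mu_t(dy).
\end{gathered}
\end{equation}
We cut off $G$ and $\beta_t$ away from the spectra of $Z$. Then $t\mapsto\beta_t$ is continuous in $C_c^\infty$. Define two-fold tensors by $\partial_u\cJ_{t,u}=\beta_u^{[1]}(Z_u)\cJ_{t,u}$, $\cJ_{t,t}=1\otimes1$, and put
\begin{equation}\label{lambda}
\Theta_t=G^{[1]}(Z_T)\,\cJ_{t,T}\,\beta_t^{[1]}(Z_t),\qquad \lambda(t)=|\Theta_t|.
\end{equation}
Both $\Theta$ and $\lambda$ are continuous. For kernels of rational type, $\lambda$ will take the role of $\kappa$.

\section{Truncated Free Milstein Method}\label{sec:method}

Let $\Pi=\{0=t_0<\dots<t_L=T\}$ be a partition. Put $\tau_j=[t_j,t_{j+1}]$, $h_j=t_{j+1}-t_j$, $h=\max_jh_j$ and $\Delta W_j=W_{t_{j+1}}-W_{t_j}$. Let $\chi_j$ be the indicator function of $\tau_j$, let $V_\Pi$ be the span of the $\chi_j$, and write $\cB_\Pi=\cB_{V_\Pi}$. On $\tau_j^2$ we use the two functions
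\[
\one_j=\chi_j\otimes\chi_j,\qquad \eps_j(u,v)=\sgn(v-u).
\]
The double integrals $w\{\eps_j\}$ are the free L\'evy areas. The fEMM of \cite{SW} is $\oX_0=X_0$, $\oX_{j+1}=\Phi_j(\oX_j)$, where
\[
\Phi_j(A)=A+h_ja(A)+\sigma(A)[\Delta W_j].
\]

\begin{definition}
The \emph{truncated free Milstein method} is given by $Y_0=X_0$ and
\begin{equation}\label{scheme}
Y_{j+1}=\Phi_j(Y_j)+S(Y_j)[\Delta W_j,\Delta W_j]-h_j\int S(Y_j,y,Y_j)\,\mu_{Y_j}(dy).
\end{equation}
\end{definition}

The last two terms add up to $S(Y_j)\{\one_j\}$. Since $S$ is real and $S(x,y,z)=S(z,y,x)$, all $Y_j$ are self-adjoint. They belong to $\cB_\Pi$.

We write $\cO_j(\delta)$ for an element $p+\int_{\tau_j}q_u[dW_u]$ of $\cA_{t_{j+1}}$ with $\|p\|\le Ch_j\delta$ and $\sup_u\|q_u\|\le C\delta$.

\begin{lemma}\label{lem:gronwall}
If $D_{j+1}=D_j+\cO_j(\|D_j\|+\delta)$ for $k\le j<L$, then $\max_{j\ge k}\|D_j\|\le C(\|D_k\|+\delta)$.
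\end{lemma}

\begin{proof}
Sum the increments and apply \eqref{BG} to the whole stochastic integral. This gives
\[
\|D_m\|^2\le C\|D_k\|^2+C\sum_{k\le j<m}h_j(\|D_j\|^2+\delta^2).
\]
Now use the discrete Gronwall inequality.
\end{proof}

Let $A,A'\in\cA_{t_j}^{sa}$ and $H\in\cA_{t_j}$, and let $w$ be a three-fold tensor over $\cA_{t_j}$. Taylor's formula and \eqref{iterated} give the rules
\begin{equation}\label{rules}
\begin{aligned}
\Phi_j(A')-\Phi_j(A)&=A'-A+\cO_j(\|A'-A\|)\\
&=\Phi_j'(A)(A'-A)+\cO_j(\|A'-A\|^2),\\
\Phi_j'(A)H&=H+\cO_j(\|H\|)\\
&=\Phi_j'(A')H+\cO_j(\|A'-A\|\,\|H\|),\\
w\{\one_j\},\ w\{\eps_j\}&=\cO_j(\sqrt{h_j}\,\|w\|).
\end{aligned}
\end{equation}
By the last rule and \eqref{BG}, both double integrals have operator norm at most $Ch_j\|w\|$.

\begin{theorem}\label{thm:exp}
For every partition $\Pi$ the following statements hold.
\begin{enumerate}
\item[(a)] The errors $\max_j\|X_{t_j}-\oX_j\|$ and $\max_j\|X_{t_j}-Y_j\|$ are $O(\sqrt h)$. If $\kappa\equiv0$, the second is $O(h)$.
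\item[(b)] There are three-fold tensors $w_k$ over $\cB_\Pi$, with middle factors in $\cA_{t_k}$, such that
\[
\|X_T-Y_L-U\|\le Ch,\qquad U=\sum_{k=0}^{L-1}w_k\{\eps_k\}.
\]
\item[(c)] They satisfy $|w_k|=\kappa(t_k)+O(\sqrt h)$ and $\|w_k\{\eps_k\}\|_2=h_k\big(\kappa(t_k)+O(\sqrt h)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $X_j$ for $X_{t_j}$. For $u\in\tau_j$, \eqref{BG} and \eqref{holder} give $X_u-X_j=\eta_u+O(h)$ with $\eta_u=\sigma(X_j)[W_u-W_{t_j}]$. Hence
\begin{align*}
a(X_u)&=a(X_j)+a^{[1]}(X_j)[\eta_u]+O(h),\\
\sigma(X_u)&=\sigma(X_j)+D\sigma(X_j)\eta_u+O(h).
\end{align*}
Insert this into \eqref{fsde}. The second drift term contributes $\cO_j(h)$, because
\[
\int_{\tau_j}(W_u-W_{t_j})\,du=\int_{\tau_j}(t_{j+1}-u)\,dW_u.
\]
By \eqref{M} and \eqref{iterated}, the second diffusion term contributes $M(X_j)\{\one_{u<v}\}+\check M(X_j)\{\one_{u>v}\}$. Therefore
\begin{equation}\label{local}
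X_{j+1}=\Phi_j(X_j)+S(X_j)\{\one_j\}+K(X_j)\{\eps_j\}+\cO_j(h).
\end{equation}

(a) Put $D_j=X_j-Y_j$. By \eqref{rules} and \eqref{local},
\[
D_{j+1}=D_j+K(X_j)\{\eps_j\}+\cO_j(\|D_j\|+h).
\]
The middle term is $\cO_j(\sqrt h)$. Its $L_2$-norm is $h_j|K(X_j)|$, so it vanishes if $\kappa\equiv0$. Lemma~\ref{lem:gronwall} gives both claims about $Y$. The same argument applies to fEMM, since $S(X_j)\{\one_j\}=\cO_j(\sqrt h)$.

(b) Knowing that $\|D_j\|\le C\sqrt h$, we get from \eqref{rules} and \eqref{local}
\[
D_{j+1}=\Phi_j'(Y_j)D_j+K(Y_j)\{\eps_j\}+\cO_j(h).
\]
Let $U_j$ solve this recursion without the last term, with $U_0=0$. Lemma~\ref{lem:gronwall} gives $\|D_L-U_L\|\le Ch$. Each map $\Phi_j'(Y_j)$ is the action of a two-fold tensor over $\cB_\Pi$. So is the product
\[
\Lambda_k=\Phi_{L-1}'(Y_{L-1})\cdots\Phi_{k+1}'(Y_{k+1}).
\]
With $w_k=\Lambda_kK(Y_k)$ we have $U_L=U$.

(c) Let $\xi=K(Y_k)[\zeta_1,\zeta_2]$. Since $\zeta_1,\zeta_2$ are free from $\cB_\Pi$, Lemma~\ref{lem:chaos} gives $|w_k|=\|\Lambda_k\xi\|_2$. Let $H_u=J_{t_k,u}(K(X_k)[\zeta_1,\zeta_2])$. By \eqref{holder} and (a),
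\[
\|H_{t_{k+1}}-\xi\|\le C\sqrt h,\qquad H_{t_{j+1}}=\Phi_j'(Y_j)H_{t_j}+\cO_j(\sqrt h)\quad(j>k).
\]
Lemma~\ref{lem:gronwall} yields $\|H_T-\Lambda_k\xi\|\le C\sqrt h$, which proves the first claim.

For the second claim we must remove the dependence of $\Lambda_k$ on $\Delta W_k$. Put $\tilde Y_{k+1}=Y_k$ and continue with \eqref{scheme} for $j>k$. Define $\tilde\Lambda_k$ along this sequence, and let $\tilde w_k=\tilde\Lambda_kK(Y_k)$. Successive applications of \eqref{rules} and Lemma~\ref{lem:gronwall} give, for all $\eta\in\cA_{t_{k+1}}$,
\[
\max_{j>k}\|\tilde Y_j-Y_j\|\le C\sqrt h,\qquad \|\Lambda_k\eta\|\le C\|\eta\|,\qquad
\|(\tilde\Lambda_k-\Lambda_k)\eta\|\le C\sqrt h\,\|\eta\|.
\]
The second bound holds for all partial products of $\Lambda_k$ as well, and this is used for the third. Taking $\eta=\xi$ and $\eta=K(Y_k)\{\eps_k\}$, we obtain
\[
|\tilde w_k-w_k|\le C\sqrt h,\qquad \|\tilde w_k\{\eps_k\}-w_k\{\eps_k\}\|\le Ch_k\sqrt h.
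\]
Now $\tilde w_k$ is a tensor over the algebra generated by $X_0$ and the $\Delta W_j$ with $j\ne k$. This algebra is free from $W(L_2(\tau_k))$. By Lemma~\ref{lem:chaos}, $\|\tilde w_k\{\eps_k\}\|_2=h_k|\tilde w_k|$, and the claim follows.
\end{proof}

\section{Convergence Results}\label{sec:main}

\subsection{Minimal Errors of Order One Half}

\begin{theorem}\label{thm:half}
Assume (H). As $n\to\infty$,
\[
\sqrt n\,\eeq_2(n)\to\Big(T\int_0^T\kappa^2dt\Big)^{1/2},\qquad
\sqrt n\,\ept_2(n)\to\int_0^T\kappa\,dt,
\]
\[
\sqrt n\,\elin_2(n)\to\frac2\pi\int_0^T\kappa\,dt.
\]
The method \eqref{scheme} attains the first limit on equidistant partitions, and the second on suitable partitions. Moreover:
\begin{enumerate}
\item[(i)] If $K$ does not vanish identically on $\Sigma_t^3$ for some $t\in[0,T]$, then $\elin_1(n)\ge cn^{-1/2}$ and $\eeq_\infty(n)\le Cn^{-1/2}$.
\item[(ii)] Otherwise $\eeq_\infty(n)\le Cn^{-1}$.
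\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the chaos components of $U$.} On $\tau_k$ consider the functions
\[
\ell_k(v)=\frac{2v-t_k-t_{k+1}}{h_k},
\]
\[
\phi_{km}(v)=\sqrt{\frac2{h_k}}\cos\frac{2\pi m(v-t_k)}{h_k},\qquad
\psi_{km}(v)=\sqrt{\frac2{h_k}}\sin\frac{2\pi m(v-t_k)}{h_k},
\]
for $m\ge1$, extended by zero. They are orthogonal to $V_\Pi$. The Fourier series of $\sgn(v-u)-2(v-u)/h_k$ gives
\begin{equation}\label{fourier}
\begin{gathered}
\eps_k=\chi_k\otimes\ell_k-\ell_k\otimes\chi_k+g_k,\\
g_k=\sum_{m\ge1}\frac{h_k}{\pi m}(\phi_{km}\otimes\psi_{km}-\psi_{km}\otimes\phi_{km}).
\end{gathered}
\end{equation}
Apply Lemma~\ref{lem:chaos} with $\cC=\cB_\Pi$ and $\cH=V_\Pi^\perp$. Since $W(\chi_k)\in\cB_\Pi$, there is $v_k\in L_2(\cB_\Pi)^{\otimes2}$ with
\begin{equation}\label{components}
w_k\{\eps_k\}\ \longleftrightarrow\ \ell_k\otimes v_k+g_k\otimes w_k.
\end{equation}
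These vectors are orthogonal to $\cB_\Pi$ and to each other. As $\sum_kh_k^2\le Th$, Theorem~\ref{thm:exp} yields
\begin{equation}\label{anygrid}
e_2(V_\Pi)=\Big(\sum_kh_k^2\kappa(t_k)^2\Big)^{1/2}+O(h),
\end{equation}
and the same formula for $\|X_T-Y_L\|_2$. This proves the first limit.

\emph{Step 2: arbitrary nodes.} To $n$ given nodes add $\lceil n^{3/4}\rceil$ equidistant ones. This does not increase the minimal error. The resulting partition has $L\le n+o(n)$ intervals and $h=o(n^{-1/2})$. The Cauchy--Schwarz inequality gives
\[
\sum_kh_k^2\kappa(t_k)^2\ge\frac1L\Big(\sum_kh_k\kappa(t_k)\Big)^2.
\]
By \eqref{anygrid}, $\liminf\sqrt n\,\ept_2(n)\ge\int\kappa\,dt$.

Conversely, fix $\delta>0$ and choose $n$ intervals on which $\kappa+\delta$ has equal integrals. Then $h\le C_\delta/n$. For large $n$, uniform continuity gives $h_k\kappa(t_k)\le n^{-1}\int(\kappa+\delta)dt$ for all $k$. Insert this into \eqref{anygrid} and let $\delta\to0$. This proves the second limit.

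\emph{Step 3: Wiener integrals, lower bound.} Let $\Pi$ be equidistant with $L=\lceil n^{3/4}\rceil$. Put $\alpha_k=h|w_k|$ and $\alpha=\sum_k\alpha_k$. By Theorem~\ref{thm:exp}(c), $\alpha\to\int\kappa\,dt$.

Given $V$ with $\dim V\le n$, write $V+V_\Pi=V_\Pi\oplus V'$ as an orthogonal sum. The projection $P$ of $V_\Pi^\perp$ onto $V'$ has rank at most $n$. Keep only the component of degree two in \eqref{components}. Since $1-P\otimes P\ge(1-P)\otimes1$, we obtain
\begin{align*}
(e_2(V)+Ch)^2&\ge\|U-E_{V+V_\Pi}U\|_2^2\ge\Big\|\sum_k\big(((1-P)\otimes1)g_k\big)\otimes w_k\Big\|^2\\
&=\sum_k\sum_{m\ge1}\frac{\alpha_k^2}{\pi^2m^2}\Big((1-\|P\phi_{km}\|^2)+(1-\|P\psi_{km}\|^2)\Big).
\end{align*}
All norms here are Hilbert space norms. The equality holds because the second factors in the series \eqref{fourier} are orthonormal over all $k$ and $m$.

The numbers $\|P\phi_{km}\|^2$ and $\|P\psi_{km}\|^2$ lie in $[0,1]$, and their total is at most $n$. List each weight $\alpha_k^2/(\pi m)^2$ twice and delete the $n$ largest. The last expression is at least the sum of the remaining weights. Suppose that $n_k$ of the deleted weights belong to the index $k$. The $i$-th largest weight with index $k$ is at least $4\alpha_k^2/(\pi^2(i+1)^2)$. Hence
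\[
(e_2(V)+Ch)^2\ge\frac4{\pi^2}\sum_k\frac{\alpha_k^2}{n_k+2}\ge\frac{4\alpha^2}{\pi^2(n+2L)},
\]
again by the Cauchy--Schwarz inequality. This bound is uniform in $V$, and $h=o(n^{-1/2})$. Thus $\liminf\sqrt n\,\elin_2(n)\ge\frac2\pi\int\kappa\,dt$.

\emph{Step 4: Wiener integrals, upper bound.} By Step 2 we may assume $\int\kappa\,dt>0$. Keep the partition of Step 3, let $n$ be large, and put
\[
m_k=\Big\lfloor\frac{(n-4L)\alpha_k}{2\alpha}\Big\rfloor+1.
\]
Let $V$ be spanned by all $\chi_k,\ell_k$ and all $\phi_{km},\psi_{km}$ with $m\le m_k$. Then $\dim V\le n$. The terms $\ell_k\otimes v_k$ in \eqref{components} lie in $L_2(\cB_V)$, and so do the terms of $g_k\otimes w_k$ with $m\le m_k$. Therefore
\[
\|U-E_VU\|_2^2\le\sum_k\sum_{m>m_k}\frac{2\alpha_k^2}{\pi^2m^2}
\le\sum_k\frac{2\alpha_k^2}{\pi^2m_k}\le\frac{4\alpha^2}{\pi^2(n-4L)}.
\]
With Theorem~\ref{thm:exp}(b) this proves the third limit.

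\emph{Step 5: other norms.} The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:exp}(a) and Lemma~\ref{lem:kappa}. In case (i) we have $\int\kappa\,dt>0$. Since $\elin_2$ is nonincreasing, $\elin_2(n)\ge cn^{-1/2}$ for all $n$.

Given $V$ with $\dim V\le n$, let $\Pi$ be equidistant with $n$ steps, and put $R=X_T-E_{V+V_\Pi}X_T$. Conditional expectations contract the operator norm, so $\|R\|\le2\eeq_\infty(n)$. For every $A\in\cB_V$,
\begin{equation}\label{duality}
e_2(V+V_\Pi)^2=\varphi\big(R(X_T-A)\big)\le2\eeq_\infty(n)\,\|X_T-A\|_1.
\end{equation}
The left side is at least $\elin_2(2n)^2\ge c/n$. Hence $e_1(V)\ge cn^{-1/2}$.
\end{proof}

\subsection{Minimal Errors of Order One}

\begin{theorem}\label{thm:one}
Assume (H), and let $\sigma$ be of rational type. With $\lambda$ from \eqref{lambda},
\[
n\,\ept_2(n)\to\frac1{\sqrt{12}}\Big(\int_0^T\lambda^{2/3}dt\Big)^{3/2}.
\]
The limit is zero if and only if $\beta_t$ is constant on $F(\Sigma_t)$ for every $t$. In that case
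\begin{equation}\label{exact}
X_T=G\big(F(X_0)+\gamma+W_T\big)\quad\text{for some }\gamma\in\R.
\end{equation}
\end{theorem}

\begin{proof}
Fix a partition $\Pi$. Write $W=\overline W+B$, where $\overline W$ is the piecewise linear interpolation of $W$. The bridge $B$ is a semicircular family free from $\cB_\Pi$, with $B_T=0$. Its covariance $\varrho(s,t)$ vanishes outside the squares $\tau_k^2$, and
\[
0\le\varrho\le\frac h4,\qquad \iint_{\tau_k^2}\varrho\,ds\,dt=\frac{h_k^3}{12},\qquad \|B_t\|\le\sqrt h.
\]
For continuous families of two-fold tensors $q_t$ and three-fold tensors $w_t$ over $\cB_\Pi$, Lemma~\ref{lem:chaos} gives
\begin{align}
\Big\|\int q_t[B_t]\,dt\Big\|_2^2&=\iint\varrho(s,t)\langle q_s,q_t\rangle\,ds\,dt,\label{bridge1}\\
\Big\|(1-E_{V_\Pi})\int w_t[B_t,B_t]\,dt\Big\|_2^2&=\iint\varrho(s,t)^2\langle w_s,w_t\rangle\,ds\,dt.\label{bridge2}
\end{align}
The inner products are those belonging to $|\cdot|$.

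For $\theta\in[0,1]$ let $z^\theta$ solve the integral equation
\[
z^\theta_t=Z_0+\int_0^t\beta_u(z^\theta_u)\,du+\overline W_t+\theta B_t
\]
in the Banach space $\cA^{sa}$. Then $z^1=Z$ and $z^0_t\in\cB_\Pi$. By Gronwall's inequality, $\|\partial_\theta^mz^\theta_t\|\le Ch^{m/2}$ for $m=1,2,3$. Define $\overline\cJ$ and $\overline\Theta$ as in \eqref{lambda}, with $z^0$ in place of $Z$. They are tensors over $\cB_\Pi$, and $\|\overline\Theta_t-\Theta_t\|\le C\sqrt h$. At $\theta=0$,
\[
\partial_\theta z^\theta_u=B_u+r_u,\qquad r_u=\int_0^u\big(\overline\cJ_{t,u}\beta_t^{[1]}(z^0_t)\big)[B_t]\,dt.
\]
Here $\|r_u\|\le C\sqrt h$, and $\|r_u\|_2\le Ch$ by \eqref{bridge1}. Taylor's formula for $\theta\mapsto G(z^\theta_T)$ gives
\begin{multline*}
X_T=G(z^0_T)+\int_0^T\overline\Theta_t[B_t]\,dt+\int_0^T\Xi_t[B_t+r_t,B_t+r_t]\,dt\\
+G^{[2]}(z^0_T)[r_T,r_T]+O(h^{3/2}),
\end{multline*}
where $\Xi_t=G^{[1]}(z^0_T)\overline\cJ_{t,T}\beta_t^{[2]}(z^0_t)$ is bounded.

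Every term containing $r$ is $O(h^{3/2})$ in $L_2$. By \eqref{bridge2}, the $L_2$-distance of $\int\Xi_t[B_t,B_t]dt$ from $\cB_\Pi$ is also $O(h^{3/2})$. The term that is linear in $B$ is orthogonal to $\cB_\Pi$. So \eqref{bridge1} and the continuity of $\Theta$ give, uniformly over partitions as $h\to0$,
\[
e_2(V_\Pi)=\Big(\frac1{12}\sum_kh_k^3\lambda(t_k)^2\Big)^{1/2}+o(h).
\]

Fix $\delta>0$. For the lower bound, add $\lceil\delta n\rceil$ equidistant nodes to $n$ given ones. Then $h\le T/(\delta n)$, and by H\"older's inequality
\[
\sum_kh_k^3\lambda(t_k)^2\ge(n+\lceil\delta n\rceil)^{-2}\Big(\sum_kh_k\lambda(t_k)^{2/3}\Big)^3.
\]
For the upper bound, choose $n$ intervals on which $\lambda^{2/3}+\delta$ has equal integrals. Letting $n\to\infty$ and then $\delta\to0$ gives the limit.

The tensors $G^{[1]}(Z_T)$ and $\cJ_{t,T}$ are invertible in the von Neumann algebra $\cA\bar\otimes\cA^{op}$. For the first, this holds because $G^{[1]}>0$ on $F(\Sigma_T)^2$. Thus $\lambda(t)=0$ implies that $\beta_t^{[1]}$ vanishes on $F(\Sigma_t)^2$, so that $\beta_t$ is constant on $F(\Sigma_t)$. Conversely, if the latter holds for all $t$, then $\beta_t(Z_t)$ is a scalar. Equation \eqref{lamperti} gives \eqref{exact}, and the limit is zero.
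\end{proof}

\subsection{Classification}

We write $\asymp$ for two-sided bounds with positive constants independent of $n$.

\begin{theorem}\label{thm:class}
Assume (H), let $b^i,c^i$ be real analytic on $I$, and let $\sigma(x,x)>0$ on $I$. Let $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] If $\sigma$ is not of rational type, then $\elin_p(n)\asymp\ept_p(n)\asymp n^{-1/2}$. This order is attained by fEMM.
\item[(ii)] If $\sigma$ is of rational type, then either \eqref{exact} holds, or $\ept_p(n)\asymp n^{-1}$. The method \eqref{scheme} with $n$ equal steps has error $O(n^{-1})$.
\item[(iii)] If $\sigma$ is of rational type and not constant, then fEMM with $n$ equal steps satisfies $\|X_T-\oX_n\|_2\asymp n^{-1/2}$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:rat}, the real analytic function $K$ is not zero on $I^3$. By Lemma~\ref{lem:spec} in the appendix, it does not vanish on $\Sigma_t^3$ for some $t$. Apply Theorems~\ref{thm:half}(i) and~\ref{thm:exp}(a).

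(ii) Here $\kappa\equiv0$, so Theorem~\ref{thm:exp}(a) gives the upper bound in operator norm. If \eqref{exact} fails, Theorem~\ref{thm:one} gives $\ept_2(n)\ge c/n$. Then \eqref{duality}, applied to spaces $V$ of point values, gives $\ept_1(n)\ge c/n$.

(iii) The difference $D_j=Y_j-\oX_j$ satisfies
\[
D_{j+1}=\big(D_j+h(a(Y_j)-a(\oX_j))\big)+(\sigma(Y_j)-\sigma(\oX_j))[\Delta W_j]+S(Y_j)\{\one_j\}.
\]
The three terms have degrees $0,1,2$ over $\cA_{t_j}$, so they are orthogonal. Hence
\[
\|D_{j+1}\|_2^2\ge(1-Ch)\|D_j\|_2^2+h^2|S(Y_j)|^2,
\]
and $\liminf n\|D_n\|_2^2\ge c\int_0^T|S(X_t)|^2dt$. Now $S=M$, and $M\not\equiv0$ because $\sigma$ is positive, symmetric and not constant. By Lemma~\ref{lem:spec} the integral is positive. Since $\|X_T-Y_n\|=O(n^{-1})$, this gives the lower bound. The upper bound is Theorem~\ref{thm:exp}(a).
\end{proof}

\begin{remark}
The strong error in \cite{SW} is the maximum of the $L_1$-errors over the grid. Our lower bounds already hold at time $T$, and the upper bounds of Theorem~\ref{thm:exp}(a) hold on the whole grid.
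\end{remark}

\subsection{Minimal Errors on Matrix Level}

A computer works with matrices and may use their individual entries. We show that this does not lower the minimal $L_2$-errors in the large $N$ limit.

As in \cite{SW}, let $W^N_t=(2N)^{-1/2}(\Gamma_t+\Gamma_t^{\mathsf T})$, where the entries of the $N\times N$ matrix $\Gamma$ are independent standard Brownian motions. Let $X_0^N$ be deterministic real symmetric matrices of bounded norm whose spectral distributions tend to $\mu_0$. Let $X^N$ solve \eqref{fsde} with noise $W^N$ and with the coefficients cut off as in Section~\ref{sec:fsde}. For random matrices put $\|A\|_2^2=N^{-1}\mathbb E\|A\|_{HS}^2$. Let $e^N(V)$ be the infimum of $\|X_T^N-A\|_2$ over all measurable functions $A$ of the matrices $W^N(f)$, $f\in V$.

\begin{theorem}\label{thm:matrix}
In this setting $e^N(V)\to e_2(V)$ as $N\to\infty$, uniformly over all deterministic finite-dimensional spaces $V$.
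\end{theorem}

\begin{proof}
We treat the matrix and the free equation together. Let $W'$ be an independent, respectively free, copy of $W$, and let $P$ be the projection onto $V$. Then
\[
\widehat W(f)=W(Pf)+W'((1-P)f)
\]
defines another Brownian motion. Let $\widehat X$ be the solution driven by it, with the same initial value. In both settings the minimal error equals $2^{-1/2}\|X_T-\widehat X_T\|_2$. For matrices, this holds because the two solutions are conditionally independent and identically distributed given the observations. In the free case, apply Lemma~\ref{lem:chaos} with $\cC=\cB_V$ and $\cH=V^\perp\oplus V^\perp$. The two solutions have the same component of degree zero, and their higher components are orthogonal and of equal norm.

Next, fEMM with $L$ equal steps has $L_2$-error at most $CL^{-1/2}$, with $C$ independent of $N$. This is the usual Gronwall argument, see \cite{SW}, with the dimension-free bounds
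\[
\|f(A)-f(A')\|_{HS}\le\|f'\|_\infty\|A-A'\|_{HS},\qquad
\mathbb E\|AW_1^NA'\|_{HS}^2\le\frac2N\|A\|_{HS}^2\|A'\|_{HS}^2,
\]
the first for symmetric and the second for arbitrary deterministic matrices. It therefore suffices to prove, for fixed $L$, that the $L_2$-distance between the two fEMM approximations converges uniformly in $V$.

The normalized increments of $(W,\widehat W)$ have the joint distribution of
\[
\big(g,\ Rg+(1-R^2)^{1/2}g'\big),\qquad R_{jk}=h^{-1}\langle P\chi_j,\chi_k\rangle,\quad 0\le R\le1.
\]
Here $g,g'$ are $L$-tuples of independent copies of $W_1^N$, respectively of free standard semicircular elements. With probability tending to one, all $2L$ matrices have norm at most $3$. On this event, and in the free case, the iterates are bounded in operator norm. By the Weierstrass theorem we may then replace the coefficients by polynomials, with an error that is arbitrarily small in operator norm, uniformly in $N$ and $R$. The complementary event is negligible, since the iterates have bounded fourth moments.

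For polynomial coefficients, the iterates are polynomials in $X_0^N,g,g'$ whose degrees and coefficients are bounded uniformly in $R$. The expected normalized trace of each monomial tends to its free counterpart, by asymptotic freeness of Wigner and deterministic matrices \cite[Theorem 5.4.5]{AGZ}. This proves the claim.
\end{proof}

\section{Examples}\label{sec:ex}

The equations below are taken from \cite{SW} and \cite{Kargin}. In each case $T$ is any time up to which the solution exists with spectrum in $I$. All small $T$ qualify.

\subsection{Free Ornstein--Uhlenbeck Equation}

Let $dX_t=\theta X_tdt+\varsigma\,dW_t$ with $\varsigma>0$ and $\theta\ne0$. Then $G(u)=\varsigma u$ and $\lambda(t)=\varsigma|\theta|e^{\theta(T-t)}$. The method \eqref{scheme} coincides with fEMM, and the order one observed in \cite{SW} is optimal for point values. The single Wiener integral of $e^{\theta(T-t)}$ determines $X_T$. So Theorem~\ref{thm:class}(ii) does not extend to $\elin_p$.

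\subsection{Geometric Brownian Motion I}

Let $dX_t=\theta X_tdt+X_t^{1/2}dW_tX_t^{1/2}$ with $X_0=1$ and $I=(0,\infty)$. Here $G=\exp$, which is not rational. Hence order $\frac12$ is optimal, although the classical geometric Brownian motion is an explicit function of $W_T$.

More generally, consider a diffusion term $b(X_t)dW_tb(X_t)$ with $b>0$ and a scalar initial value $x_0=G(u_0)$. The Schwarzian derivative of $G$ is
\[
\mathcal SG=\Big(\frac{G''}{G'}\Big)'-\frac12\Big(\frac{G''}{G'}\Big)^2=2(b^3b'')\circ G.
\]
The measure $\mu_t$ is supported within $O(\sqrt t)$ of $x_0$ and has variance $b(x_0)^4t+o(t)$. Remark~\ref{rem:two} and Lemma~\ref{lem:kappa} give
\[
\int_0^T\kappa\,dt=\frac{G'(u_0)\,|\mathcal SG(u_0)|}{6\sqrt2}\,T^{3/2}+o(T^{3/2}),\qquad T\to0.
\]
For geometric Brownian motion the leading term is $T^{3/2}/(12\sqrt2)$.

\subsection{Geometric Brownian Motion II}

Let $dX_t=\theta X_tdt+X_tdW_t+dW_tX_t$ with $X_0=1$ and $I=\R$. Then $K=(x-z)/2$. The It\^o formula shows that $\mu_t$ has variance $2e^{2\theta t}(e^{2t}-1)$, so $|K(X_t)|^2=e^{2\theta t}(e^{2t}-1)$. The solution of \eqref{lin} that defines $\kappa$ has trace zero. The right side of \eqref{energy} therefore equals $(2\theta+2)\|H_u\|_2^2$, and
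\[
\kappa(t)=e^{(\theta+1)T}\sqrt{1-e^{-2t}}.
\]
With $r=\sqrt{1-e^{-2T}}$, Theorem~\ref{thm:half} gives
\[
\lim_{n\to\infty}\sqrt n\,\elin_2(n)=\frac2\pi\,e^{(\theta+1)T}(\operatorname{artanh}r-r).
\]

\subsection{Free CIR Process}

Let $\alpha,\theta,\varsigma>0$, $I=(0,\infty)$, $X_0=1$ and
\[
dX_t=(\alpha-\theta X_t)\,dt+\frac\varsigma2\big(X_t^{1/2}dW_t+dW_tX_t^{1/2}\big).
\]
The kernel is of rational type with $G(u)=\varsigma^2u^2/4$. This is the square root substitution of \cite{GPS,NPWYZ}, and
\[
\beta_t(u)=\Big(\frac{2\alpha}{\varsigma^2}-\frac12\Big)\frac1u-\frac\theta2u.
\]
This function takes each value at most twice, while some $\Sigma_t$ has at least three points by Lemma~\ref{lem:spec}. The optimal order for point values is therefore exactly one. By Theorem~\ref{thm:class}(iii), fEMM has order exactly $\frac12$ in $L_2$.

\subsection{An Explosive Equation}

Let $dX_t=X_tdW_tX_t$ with $X_0$ positive and invertible, and $I=(0,\infty)$. Then $G(u)=-1/u$, and $\beta_t=-\varphi(X_t)=-\varphi(X_0)$ is constant. This is the case \eqref{exact}:
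\[
X_T=\big(X_0^{-1}+T\varphi(X_0)-W_T\big)^{-1}.
\]

\section{Conclusions}

For real analytic nondegenerate diffusion terms we determined the best strong order that point values of the free Brownian motion allow. The order $\frac12$ of fEMM is optimal unless the kernel is of rational type. In that case the truncated Milstein method has order one, and this is optimal unless the solution is explicit. For all smooth coefficients we found the sharp $L_2$-constants at order $\frac12$, including the constant for arbitrary Wiener integrals. We have not determined the optimal order for Wiener integrals when the kernel is of rational type. On matrix level we have not treated observations that are chosen adaptively.

\appendix
\section{Size of the Spectrum}

\begin{lemma}\label{lem:spec}
Assume (H), and let $x_0\in\Sigma_0$ satisfy $\sigma(x_0,x_0)\ne0$. For every $m$ and every $\delta>0$, some $\Sigma_t$ has at least $m$ points within distance $\delta$ of $x_0$. Consequently, a real analytic function on $I^3$ that vanishes on $\Sigma_t^3$ for all $t\in[0,T]$ is zero.
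\end{lemma}

\begin{proof}
If $x_0$ is not isolated in $\Sigma_0$, take $t=0$. Otherwise let $p\ne0$ be the spectral projection of $X_0$ at $x_0$. Choose $f\in C_c^\infty$ with $f(x)=x-x_0$ near $x_0$, supported within distance $\delta$ of $x_0$ and away from the rest of $\Sigma_0$. Then $f(X_0)=0$ and $f^{[1]}(X_0)[H]=pHp$. Since $X_t=X_0+\sigma(X_0)[W_t]+O(t)$, we have in operator norm
\[
t^{-1/2}f(X_t)=\sigma(x_0,x_0)\,t^{-1/2}pW_tp+O(\sqrt t).
\]
The compression $t^{-1/2}pW_tp$ is semicircular of variance $\varphi(p)$ in $p\cA p$ with its normalized trace \cite[Lecture 14]{NS}. Its spectrum thus contains a fixed interval. The Hausdorff distance between the spectra of two self-adjoint operators is at most the norm of their difference. Hence the number of points of $f(\Sigma_t)$ tends to infinity as $t\to0$. This proves the first statement.

Let $k$ be real analytic and zero on all $\Sigma_t^3$. Its divided differences in the three variables vanish at distinct nodes from a single $\Sigma_t$. By the first statement, any number of such nodes can be taken arbitrarily close to $x_0$. So all partial derivatives of $k$ vanish at $(x_0,x_0,x_0)$, and $k=0$.
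\end{proof}

\begin{thebibliography}{99}

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{AA} A.~C. Antoulas and B.~D.~O. Anderson, \emph{On the scalar rational interpolation problem}, IMA J. Math. Control Inform., 3 (1986), pp.~61--88.

\bibitem{ACDS} N.~A. Azamov, A.~L. Carey, P.~G. Dodds, and F.~A. Sukochev, \emph{Operator integrals, spectral shift, and spectral flow}, Canad. J. Math., 61 (2009), pp.~241--263.

\bibitem{BS} P.~Biane and R.~Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields, 112 (1998), pp.~373--409.

\bibitem{CD} M.~Capitaine and C.~Donati-Martin, \emph{The L\'evy area process for the free Brownian motion}, J. Funct. Anal., 179 (2001), pp.~153--169.

\bibitem{CC} J.~M.~C. Clark and R.~J. Cameron, \emph{The maximum rate of convergence of discrete approximations for stochastic differential equations}, in Stochastic Differential Systems, Lecture Notes in Control and Information Sciences 25, Springer, 1980, pp.~162--171.

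\bibitem{DS} A.~Deya and R.~Schott, \emph{On the rough-paths approach to non-commutative stochastic calculus}, J. Funct. Anal., 265 (2013), pp.~594--628.

\bibitem{Dickinson} A.~S. Dickinson, \emph{Optimal approximation of the second iterated integral of Brownian motion}, Stoch. Anal. Appl., 25 (2007), pp.~1109--1128.

\bibitem{FH} J.~Foster and K.~Habermann, \emph{Brownian bridge expansions for L\'evy area approximations and particular values of the Riemann zeta function}, Combin. Probab. Comput., 32 (2023), pp.~370--397.

\bibitem{GS} M.~B. Giles and L.~Szpruch, \emph{Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without L\'evy area simulation}, Ann. Appl. Probab., 24 (2014), pp.~1585--1620.

\bibitem{GPS} H.~Graf, H.~Port, and G.~Schl\"uchtermann, \emph{Free CIR processes}, Infin. Dimens. Anal. Quantum Probab. Relat. Top., 25 (2022), 2250012.

\bibitem{JKN} D.~A. Jekel, T.~A. Kemp, and E.~A. Nikitopoulos, \emph{Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$}, arXiv:2609.23948.

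\bibitem{Kargin} V.~Kargin, \emph{On free stochastic differential equations}, J. Theoret. Probab., 24 (2011), pp.~821--848.

\bibitem{KPW} P.~E. Kloeden, E.~Platen, and I.~W. Wright, \emph{The approximation of multiple stochastic integrals}, Stoch. Anal. Appl., 10 (1992), pp.~431--441.

\bibitem{Loewner} K.~L\"owner, \emph{\"Uber monotone Matrixfunktionen}, Math. Z., 38 (1934), pp.~177--216.

\bibitem{MG} T.~M\"uller-Gronbach, \emph{Optimal pointwise approximation of SDEs based on Brownian motion at discrete points}, Ann. Appl. Probab., 14 (2004), pp.~1605--1642.

\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{NPWYZ} Y.~Niu, Z.~Peng, J.~Wei, Z.~Yin, and D.~Zeng, \emph{A positivity-preserving numerical method for the free Cox--Ingersoll--Ross equation}, arXiv:2610.39631.

\bibitem{NWYZ} Y.~Niu, J.~Wei, Z.~Yin, and D.~Zeng, \emph{Stochastic theta methods for free stochastic differential equations}, arXiv:2402.04094.

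\bibitem{SW} G.~Schl\"uchtermann and M.~Wibmer, \emph{Numerical solution of free stochastic differential equations}, arXiv:2210.00348.

\bibitem{SW2} G.~Schl\"uchtermann and M.~Wibmer, \emph{On Milstein-type methods for free stochastic differential equations}, arXiv:2502.11233.

\bibitem{Sh} D.~Shlyakhtenko, \emph{$A$-valued semicircular systems}, J. Funct. Anal., 166 (1999), pp.~1--47.

\bibitem{WY} J.~Wei and Z.~Yin, \emph{Matrix approximation of free stochastic differential equations}, arXiv:2612.18397.

\end{thebibliography}
\end{document}
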